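# A Short Proof of Global Quadratic Convergence for the Smooth Support Vector Machine

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee and Mangasarian proved that Newton's method with an Armijo stepsize solves their smooth support vector machine (SSVM) from any starting point, eventually takes unit steps, and converges quadratically. We give a short, self-contained proof with the same rate constant and under the same hypotheses: strong convexity and a Lipschitz continuous Hessian on the whole space. The proof reverses the usual order. It shows first that the stepsize is eventually one, and obtains convergence as a consequence. It needs no upper bound on the Hessian, no subsequences and no separate analysis of a damped phase. We verify the hypotheses for the SSVM with an arbitrary kernel, and we also reprove the smoothing error estimate of Lee and Mangasarian in a sharper form.

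## 1 Introduction

Smoothing the plus function [3] makes Newton's method available for problems that are not twice differentiable. Lee and Mangasarian [5] used this device to define the SSVM. Their main result [5, Theorem 3.2] says that Newton's method with the Armijo rule [1] converges globally to the SSVM solution, takes unit steps after finitely many iterations, and converges quadratically. It rests on a theorem in their appendix about strongly convex functions with a Lipschitz continuous Hessian.

The standard proofs of such theorems [2, 4, 5, 11] analyze the line search twice. One analysis treats the Newton direction as a perturbed gradient direction and brings the iterates near the solution. The other shows that the unit step is accepted there. We show that the first analysis can be dropped, by arguing as follows:

- The Armijo test accepts every trial step shorter than a fixed length, wherever the current iterate lies.
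- The steps taken tend to zero, so eventually none of them is shortened.
- A short pure Newton step lands near the solution.

The individual inequalities are classical. The closest earlier argument is a lemma of Royer and Wright [12, Lemma 3] for a different line search. Our contribution is the reduction of the whole theorem to these three statements.

The paper is arranged as follows. Section 2 states the SSVM, checks its Hessian (Lemma 2.1) and bounds the smoothing error (Theorem 2.2). Section 3 contains the main proof (Theorem 3.2), its application to the SSVM, and an explicit iteration count. Section 4 covers nonlinear kernels, and Section 5 compares the proof with earlier ones. No cited result is used in any proof.

Our notation is as follows. Vectors, including gradients, are columns, and a prime denotes transposition. The symbol $\|\cdot\|$ stands for the Euclidean norm and the matrix norm it induces. The vector of ones is $e$, and $t_+=\max\{t,0\}$. Scalar functions act on vectors componentwise, and $\phi^{(j)}$ is the $j$th derivative of a scalar function $\phi$.

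## 2 The Smooth Support Vector Machine and Its Smoothing Error

Let the rows of $A\in R^{m\times n}$ be the data points, and let the diagonal matrix $D$ carry their labels $\pm1$. For $\nu>0$, the classifier of [5] minimizes
$$\tfrac{\nu}{2}\|(e-D(Aw-e\gamma))_+\|^2+\tfrac12(w'w+\gamma^2).$$
The SSVM replaces $t_+$ by
$$p(t)=t+\tfrac1\alpha\log(1+\exp(-\alpha t)),\qquad \alpha>0 .$$
With $x=(w,\gamma)$, $B=D[-A\;\;e]$ and $b=-e$, the two objectives are
$$\Phi(x)=\tfrac\nu2\|(Bx-b)_+\|^2+\tfrac12\|x\|^2,\qquad \Phi_\alpha(x)=\tfrac\nu2\|p(Bx-b)\|^2+\tfrac12\|x\|^2. \tag{1}$$

In this section $B\in R^{m\times k}$ and $b\in R^m$ are arbitrary. Put $\sigma=p^{(1)}=1/(1+\exp(-\alpha t))\in(0,1)$. Direct computation gives
$$\sigma^{(1)}=\alpha\sigma(1-\sigma),\qquad 1-\sigma=\exp(-\alpha p),\qquad p(t)-t_+=\tfrac1\alpha\log(1+\exp(-\alpha|t|)). \tag{2}$$
In particular $p$ is convex and $p(t)>t_+$. We shall also use $u\exp(-u)\le\exp(-1)<\frac38$ for $u\ge0$.

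We first check the two properties that Section 3 requires. The second is left implicit in [5].

**Lemma 2.1** For all $x,y,v\in R^k$,
$$v'\nabla^2\Phi_\alpha(x)v\ge\|v\|^2,\qquad \|\nabla^2\Phi_\alpha(y)-\nabla^2\Phi_\alpha(x)\|\le\nu\alpha\|B\|^3\|y-x\|.$$

**Proof** With $\phi=\frac12p^2$ we have $\nabla^2\Phi_\alpha(x)=I+\nu B'\,\mathrm{diag}(\phi^{(2)}(Bx-b))\,B$. It therefore suffices to show that $\phi^{(2)}\ge0$ and $|\phi^{(3)}|\le\alpha$. By (2),
$$\phi^{(2)}=\sigma^2+\alpha p\,\sigma(1-\sigma)>0,\qquad \tfrac1\alpha\phi^{(3)}=3\sigma^2(1-\sigma)+\sigma(1-2\sigma)\,\alpha p\exp(-\alpha p).$$
The last expression is at most $\frac49+\frac38<1$ in absolute value. $\Box$

The next result relates the two problems in (1). It is not needed for the convergence of the algorithm.

**Theorem 2.2** The functions $\Phi$ and $\Phi_\alpha$ have unique minimizers $\bar x$ and $\bar x_\alpha$. With $\ell=(\log2)/\alpha$ and $\xi=\max_j|(B\bar x-b)_j|$,
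$$\|\bar x_\alpha-\bar x\|^2\le\nu m\left(\frac{\ell^2}{4}+\min\Big\{\xi\ell,\ \frac{3}{8\alpha^2}\Big\}\right)\le\frac{\nu m}{2\alpha^2}. \tag{3}$$

**Proof** Both functions are differentiable, strictly convex and at least $\frac12\|x\|^2$, so each has exactly one minimizer. Let $r=B\bar x-b$ and $z=B\bar x_\alpha-b$. Subtract the equations $\nabla\Phi_\alpha(\bar x_\alpha)=0$ and $\nabla\Phi(\bar x)=0$, and multiply by $(\bar x_\alpha-\bar x)'$. This gives
$$\|\bar x_\alpha-\bar x\|^2=\nu\sum_{j=1}^m(r_j-z_j)\big(p(z_j)\sigma(z_j)-(r_j)_+\big).$$
Fix $j$ and write $a=p(z_j)$, $y=(r_j)_+$ and $\epsilon=p(r_j)-y$. Convexity of $p$ gives $\sigma(z_j)(r_j-z_j)\le y+\epsilon-a$. Since $z_j\le a$ and $yr_j=y^2$, we also have $y(z_j-r_j)\le y(a-y)$. So the $j$th term is at most
$$a(y+\epsilon-a)+y(a-y)=y\epsilon+(a-y)\epsilon-(a-y)^2\le y\epsilon+\tfrac14\epsilon^2 .$$
By (2), $0<\epsilon\le\ell$ and $\epsilon\le\frac1\alpha\exp(-\alpha|r_j|)$. As $y\le|r_j|\le\xi$, it follows that $y\epsilon\le\min\{\xi\ell,\,3/(8\alpha^2)\}$. This proves the first inequality in (3), and the second holds because $(\log2)^2<\frac12$. $\Box$

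For $\nu=1$, (3) implies the bound $\frac m2(\ell^2+2\xi\ell)$ of [5, Theorem 2.2]. It also gives a distance of order $1/\alpha$, where that bound gives $1/\sqrt\alpha$. Estimates of order $1/\alpha$ are known for polynomial smoothing functions [13].

## 3 Convergence of the Newton-Armijo Algorithm

Let $f:R^k\to R$ be twice differentiable, and write $H(x)=\nabla^2f(x)$. As in the appendix of [5], assume that there are $\kappa,\mu>0$ such that
$$\|H(y)-H(x)\|\le\kappa\|y-x\|,\qquad v'H(x)v\ge\mu\|v\|^2\qquad\text{for all }x,y,v\in R^k. \tag{4}$$

**Algorithm 3.1 (Newton-Armijo)** Fix $\delta\in(0,\frac12)$ and $x^0\in R^k$. For $i=0,1,\ldots$:

(i) **Direction**: Solve $H(x^i)d^i=-\nabla f(x^i)$.

(ii) **Stepsize**: Let $\lambda_i$ be the largest $\lambda\in\{1,\frac12,\frac14,\ldots\}$ for which the trial step $s=\lambda d^i$ passes the test
$$f(x^i)-f(x^i+s)\ge-\delta\,\nabla f(x^i)'s. \tag{5}$$
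Set $s^i=\lambda_id^i$ and $x^{i+1}=x^i+s^i$.

If $\nabla f(x^i)=0$, these rules give $d^i=0$ and $\lambda_i=1$ from then on, so termination needs no separate treatment.

We record the elementary consequences of (4) that we use. Taylor's formula gives
$$\|\nabla f(x+s)-\nabla f(x)-H(x)s\|\le\tfrac\kappa2\|s\|^2, \tag{6}$$
$$f(x+s)\le f(x)+\nabla f(x)'s+\tfrac12s'H(x)s+\tfrac\kappa6\|s\|^3, \tag{7}$$
because the remainders are $\int_0^1E_ts\,dt$ and $\int_0^1(1-t)s'E_ts\,dt$, where $E_t=H(x+ts)-H(x)$ has norm at most $\kappa t\|s\|$.

Also, $f(x)\ge f(0)+\nabla f(0)'x+\frac\mu2\|x\|^2$, so $f$ has a minimizer $\bar x$. Integrating $H$ from $\bar x$ to $x$ gives $\nabla f(x)'(x-\bar x)\ge\mu\|x-\bar x\|^2$. By the Cauchy-Schwarz inequality,
$$\mu\|x-\bar x\|\le\|\nabla f(x)\|,\qquad \mu\|v\|\le\|H(x)v\|. \tag{8}$$
In particular $\bar x$ is the only stationary point, and $H(x)$ is invertible.

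**Theorem 3.2 (Global Quadratic Convergence)** Let $f$ satisfy (4). For every $x^0$, Algorithm 3.1 is well defined, and:

(a) The sequence $\{x^i\}$ converges to the unique minimizer $\bar x$ of $f$.

(b) There is an index $\bar i$ such that, for all $i\ge\bar i$,
$$\lambda_i=1\qquad\text{and}\qquad\|x^{i+1}-\bar x\|\le\frac{\kappa}{2\mu}\|x^i-\bar x\|^2 .$$

**Proof** Let $\rho=3(1-2\delta)\mu/(2\kappa)$.

*Short trial steps are accepted.* Let $s=\lambda d^i$ with $0<\lambda\le1$, and put $q=-\nabla f(x^i)'s$. The Newton equation gives $q=s'H(x^i)s/\lambda$, so
$$q\ge s'H(x^i)s\ge\mu\|s\|^2. \tag{9}$$
By (7) and (9),
$$f(x^i)-f(x^i+s)\ \ge\ \frac q2-\frac\kappa6\|s\|^3\ \ge\ \Big(\frac12-\frac{\kappa\|s\|}{6\mu}\Big)q. \tag{10}$$
The right side is at least $\delta q$ when $\|s\|\le2\rho$, so every such trial step passes (5). Hence the line search terminates, and
$$\|s^i\|\le\rho\quad\Longrightarrow\quad\lambda_i=1, \tag{11}$$
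since otherwise the trial step $2s^i$ would have been accepted.

*The steps become short.* By (5) and (9), $f(x^i)-f(x^{i+1})\ge\delta\mu\|s^i\|^2$. Summing,
$$\delta\mu\sum_{i\ge0}\|s^i\|^2\le f(x^0)-f(\bar x). \tag{12}$$
Thus $s^i\to0$, and by (11) we have $\lambda_i=1$ from some index $\bar i$ on.

*Unit steps give both conclusions.* If $\lambda_i=1$, then $\nabla f(x^i)=H(x^i)(x^i-x^{i+1})$, and (6) becomes
$$\|\nabla f(y)-H(x^i)(y-x^{i+1})\|\le\tfrac\kappa2\|y-x^i\|^2\qquad\text{for all }y.$$
Take $y=x^{i+1}$ and then $y=\bar x$, and use (8):
$$\mu\|x^{i+1}-\bar x\|\le\|\nabla f(x^{i+1})\|\le\tfrac\kappa2\|s^i\|^2, \tag{13}$$
$$\mu\|x^{i+1}-\bar x\|\le\|H(x^i)(\bar x-x^{i+1})\|\le\tfrac\kappa2\|x^i-\bar x\|^2. \tag{14}$$
Since $s^i\to0$, (13) proves (a), and (14) completes (b). $\Box$

This is the theorem of the appendix of [5], with the same constant. We now obtain [5, Theorem 3.2].

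**Corollary 3.3** For any data $A,D$, any $\nu,\alpha>0$ and any starting point, Algorithm 3.1 applied to $\Phi_\alpha$ converges to the unique SSVM solution. After finitely many iterations every stepsize equals one, and the convergence is quadratic.

**Proof** By Lemma 2.1, (4) holds with $\mu=1$ and $\kappa=\nu\alpha\|B\|^3$. This $\kappa$ is positive because the last column of $B$ is $De$. Apply Theorem 3.2. $\Box$

The same inequalities also bound $\bar i$.

**Corollary 3.4** In Theorem 3.2 one may take
$$\bar i\le\frac{4\kappa^2\,(f(x^0)-f(\bar x))}{9\,\delta(1-2\delta)^2\mu^3},$$
and for this choice $\|x^{i+1}-\bar x\|\le\frac{2\mu}{\kappa}\big(\frac34\big)^{2^{\,i-\bar i+1}}$ for all $i\ge\bar i$.

**Proof** Let $\bar i$ be the first index with $\|s^i\|\le\rho$. Then (12) gives $\bar i\,\delta\mu\rho^2\le f(x^0)-f(\bar x)$, which is the stated bound.

Put $u_i=\frac{\kappa}{2\mu}\|s^i\|$. If $\|s^i\|\le\rho$, then $u_i<\frac34$, and $\lambda_i=1$ by (11). From (8) and (13),
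$$\|s^{i+1}\|\le\|d^{i+1}\|\le\|\nabla f(x^{i+1})\|/\mu\le u_i\|s^i\|\le\rho .$$
By induction, $\lambda_i=1$ and $u_{i+1}\le u_i^2$ for all $i\ge\bar i$. Finally, (13) gives $\|x^{i+1}-\bar x\|\le\frac{2\mu}{\kappa}u_i^2$. $\Box$

## 4 Nonlinear Kernels

For a kernel matrix $K=K(A,A')\in R^{m\times m}$, the nonlinear SSVM of [5] minimizes
$$\tfrac\nu2\|p(e-D(KDu-e\gamma))\|^2+\tfrac12(u'u+\gamma^2).$$
This is $\Phi_\alpha$ with $x=(u,\gamma)$, $B=D[-KD\;\;e]$ and $b=-e$. Section 2 placed no condition on $B$. Hence Theorem 2.2 and Corollaries 3.3 and 3.4 apply to every kernel, whether or not $K$ is symmetric or positive semidefinite.

## 5 Comparisons with Earlier Proofs

Lee and Mangasarian [5] bound the Hessian from above on a level set, and then cite a theorem of [6] to show that accumulation points are stationary. They obtain unit steps by contradiction, passing to a limit of normalized gradients.

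The simplest complete proof previously known to us is that of Boyd and Vandenberghe [2, Section 9.5.3], which divides the iterations according to a threshold on $\|\nabla f\|$. Above the threshold, an upper bound $M$ on the Hessian gives a lower bound on the stepsize and hence a fixed decrease. Below it, a second Taylor estimate gives the unit step, and one checks that the gradient stays below the threshold. Their hypotheses are needed only on the initial level set, whereas we keep the global hypotheses of [5]. R. Polyak [10] gives a similar two-phase analysis. Table 1 lists what the proof of Theorem 3.2 does without.

| Ingredient | [5] | [2] | Theorem 3.2 |
|---|---|---|---|
| Upper bound on the Hessian | yes | yes | no |
| Gradient-type argument to approach the solution | yes (cited) | yes | no |
| Subsequences of iterates | yes | no | no |
| Gradient threshold and its persistence | no | yes | no |
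| Separate analyses of the line search | 2 | 2 | 1 |

Table 1: **Ingredients of three proofs of global quadratic convergence.**

Several ideas in our proof come from earlier work. Estimates like (10) are the classical way to obtain the unit step near the solution [2, 11], and (14) is the classical local Newton estimate.

Royer and Wright [12, Lemma 3] study a nonconvex method with a cubic decrease test in place of (5). They show that a shortened Newton step lowers $f$ by a fixed amount, and that a full step controls the next gradient as in (13). This is the same alternative that drives our proof. They reach it by bounding the direction and the stepsize from below separately and then combining the two bounds. Working with the trial step $s$ alone, we need only the single implication (11).

A fixed gain per damped step also underlies the work of B. Polyak and Tremba [9] on Newton methods with other stepsize rules, and the theory of self-concordant functions [8], [2, Section 9.6]. The count in Corollary 3.4 lacks the factor $(M/\mu)^2$ found in [2, Section 9.5.3]. A count of this order is also available through self-concordance, so we do not claim the order as new.

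## 6 Conclusion

For a strongly convex function with a Lipschitz continuous Hessian, one estimate shows that the Armijo rule accepts all short trial steps. Unit steps, global convergence and the quadratic rate then follow in that order. This proves the convergence theorem for the SSVM with any kernel and any fixed smoothing parameter. The argument does not cover the unsmoothed function $\Phi$, whose Hessian is in general discontinuous; a finite Newton method for that problem is given in [7].
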